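\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Fix}{Fix}

\title{A Complexity Trichotomy for Regularization by Denoising\\ with Local Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization by Denoising (RED) and Plug-and-Play (PnP) methods recover an image by solving an equation that contains a denoiser. Efficient solvers are known when the denoiser is pseudo-contractive or conservative (a gradient field). We prove a converse for \emph{local} denoisers: Lipschitz, shift-equivariant maps with a finite receptive field and a bounded output or residual. For every single local denoiser outside the two classes, there is one space-variant blur for which solving the RED equation to a constant accuracy in the maximum norm is PPAD-hard. The blur, the regularization weight and the accuracy depend on the denoiser alone, and the blurred image is the only input. For every conservative local denoiser that is not pseudo-contractive, approximating a global minimizer is NP-hard over sparse quadratic data terms. For each local ReLU denoiser with rational weights, with a strongly convex quadratic data term and an accuracy in binary as input, the equation is solvable in polynomial time, CLS-complete or PPAD-complete, according to the class of the denoiser. The PPAD-hard class contains a demicontractive denoiser and, on clipped images, the $3\times3$ median filter and non-local means with a small bandwidth.
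\end{abstract}

\section{Introduction}

Recovering an image from degraded measurements calls for prior knowledge about images, and much of this knowledge is now stored in denoisers. The Plug-and-Play Prior (PnP) of Venkatakrishnan \textit{et al.}~\cite{pnp} and the Regularization by Denoising (RED) of Romano \textit{et al.}~\cite{red} make it available to other inverse problems. Both define the reconstruction through an equation that balances the denoiser against the measurements. A basic question is for which denoisers this equation can be solved.

Two answers have emerged. The first relies on monotonicity. It began with proximal and nonexpansive denoisers~\cite{sreehari,reehorst,pesquet}, and Wei \textit{et al.}~\cite{wei} extended it to pseudo-contractive denoisers, whose residual is a monotone map. The second relies on a potential. If the denoiser is conservative, then the equation describes the stationary points of a possibly nonconvex objective, and descent methods apply~\cite{potential,hurault,pritchard}. Both properties usually have to be imposed on the denoiser: numerical tests find asymmetric Jacobians in popular denoisers~\cite{reehorst} and a non-monotone residual in an unconstrained network~\cite{wei}. Other guarantees tie the denoiser to the curvature of the data term~\cite{ryu}, assume a linear denoiser~\cite{sinha}, or change the equation along the iterations~\cite{chan}.

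Cohen, Elad and Milanfar~\cite{redpro} sought a broader class. Their RED-PRO framework minimizes the data term over the fixed-point set of a demicontractive denoiser, which is a convex problem. Through it they aimed to give PnP and RED global guarantees for denoisers that are neither nonexpansive nor symmetric. This raises the question of whether there is a third tractable class at all. One hard example would not settle it, and neither would the failure of a particular iteration. An answer has to cover each denoiser and all algorithms.

We give such an answer for \emph{local} denoisers. These are Lipschitz and shift-equivariant, have a finite receptive field, and satisfy a boundedness condition, e.g., a clipped output (Definition~\ref{def:local}). The denoiser is fixed and may be fully known to the algorithm. Our contributions are the following.
\begin{itemize}
\item For every local denoiser that is neither pseudo-contractive nor conservative, we construct a single deblurring task whose RED equation is PPAD-hard to solve to a constant accuracy in the maximum norm (Theorem~\ref{th:ppad}). Its point spread functions are nonnegative, have unit mass and bounded support, and vary periodically over the image. Only the blurred image changes between instances. Hence, unless PPAD is easy, no assumption on a local denoiser alone can give polynomial-time guarantees beyond the two known classes. This includes demicontractivity.
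\item For every conservative local denoiser that is not pseudo-contractive, approximating a global minimizer is NP-hard, even for quadratic data terms with a sparse, well-conditioned Hessian (Theorem~\ref{th:np}).
\item For every local ReLU denoiser with rational weights we determine the exact complexity of the RED equation, when a strongly convex quadratic data term and the accuracy are given in binary. It is polynomial, CLS-complete or PPAD-complete (Theorem~\ref{th:relu}).
\end{itemize}

\noindent These are worst-case results. The blur is designed for the denoiser, and it cannot always be taken shift-invariant (Section~\ref{sec:shift}). The polynomial-time bounds are standard. What is new, to our knowledge, is hardness for each individual denoiser, in the spirit of Schaefer's classification of satisfiability problems~\cite{schaefer}. The proof turns one violation of monotonicity and one violation of symmetry into circuit elements, much as negative resistors and gyrators are used in network synthesis~\cite{carlin}. The underlying hard problems come from~\cite{pure,kkt,alimonti}.

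Section~\ref{sec:prelim} recalls RED, PnP and the required complexity results. Section~\ref{sec:local} introduces local denoisers and extracts the circuit elements. Section~\ref{sec:main} contains the trichotomy, Section~\ref{sec:examples} applies it to specific denoisers, and Section~\ref{sec:conclusion} concludes. Longer proofs appear in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the maximum norm of a vector, or the induced norm of a matrix, and $\norm{\cdot}_2$ is the Euclidean one. We write $\clip(t)=\max(-1,\min(1,t))$ and $\soft(t)=t-\clip(t)$. Scalar functions act on vectors entrywise.

\subsection{RED and PnP}

An image is a vector $x\in\R^n$ of $n=N^2$ pixels with periodic boundary conditions. Given a denoiser $f$, let $r(x)=x-f(x)$ be its residual. For the data term $\ell(x)=\norm{Hx-y}_2^2/(2\sigma^2)$ and $\lambda>0$, RED seeks a zero of $\nabla\ell+\lambda r$. With the \emph{weight} $\tau=1/(\lambda\sigma^2)$, this is the equation
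\begin{equation}\label{eq:red}
F(x):=Qx-b+r(x)=0,\qquad Q=\tau H^TH,\quad b=\tau H^Ty .
\end{equation}
We also consider \eqref{eq:red} with $(Q,b)$ given directly. In all cases $Q$ is symmetric positive definite. An \emph{$\varepsilon$-solution} is an image with $\norm{F(x)}\le\varepsilon$.

PnP with the relaxed denoiser $f_\alpha=\mathrm{Id}-\alpha r$, $\alpha\in(0,1]$, leads to the same equation after a change of variables. Let $\tilde\ell$ be a quadratic with $\nabla\tilde\ell(x)=\alpha(I+\alpha Q)^{-1}(Qx-b)$. Its Hessian lies strictly between $0$ and $I$. For $v=x-\nabla\tilde\ell(x)$ we have $x=(I+\alpha Q)v-\alpha b$, and therefore
\begin{equation}\label{eq:bridge}
x-f_\alpha\big(x-\nabla\tilde\ell(x)\big)=\alpha F(v).
\end{equation}
Thus, for each rational $\alpha$, hardness of \eqref{eq:red} passes to the PnP fixed-point equation with quadratic data terms and an admissible step size.

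\begin{definition}[Blur]
A \emph{blur} of period $N_0$ is a symmetric nonnegative kernel on $\Z^2\times\Z^2$ that has finite radius and unit row sums and commutes with shifts by $N_0\Z^2$. It acts as a matrix $H$ on images whose side is a multiple of $N_0$. We require $H\succeq cI$ for some $c>0$ independent of the image size.
\end{definition}

\subsection{Networks and Their Equilibria}

A \emph{network} is a pair of a rational $d\times d$ matrix $W$ and a rational vector $q$. It is \emph{$\Delta$-bounded} if $W$ has integer entries and $\norm{W},\norm{W^T},\norm{q}\le\Delta$. A vector $z$ is a \emph{$\delta$-equilibrium} if, with $g=Wz+q$,
\begin{equation}\label{eq:equil}
\norm{z}\le1+\delta,\qquad g_i>\delta\ \Rightarrow\ z_i\le-1,\qquad g_i<-\delta\ \Rightarrow\ z_i\ge1 .
\end{equation}
For symmetric $W$, the $0$-equilibria are the KKT points of $\frac12z^TWz+q^Tz$ on $[-1,1]^d$.

The class PPAD captures the computation of Brouwer fixed points~\cite{papadimitriou}, PLS captures local search, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{cls}. None of them is believed to be solvable in polynomial time. We use three hardness results.
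\begin{itemize}
\item[(F1)] \textsc{Pure-Circuit} is PPAD-complete~\cite[Theorem 2.1]{pure}. An instance is a list of gates, each on three distinct variables, such that every variable is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate has two inputs; its output must be $1$ if both are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs; at least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.
\item[(F2)] Computing a KKT point of a rational quadratic polynomial on a cube is CLS-complete~\cite{kkt}.
\item[(F3)] For some $\delta_0>0$, it is NP-hard to find a cut of a cubic graph whose size is at least $1-\delta_0$ times the maximum~\cite{alimonti}.
\end{itemize}

\section{Local Denoisers}\label{sec:local}

\subsection{Three Types}

Complexity concerns growing images, so we describe a denoiser by a rule that applies at every size.

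\begin{definition}[Local denoiser]\label{def:local}
A map $f:\R^{\Z^2}\to\R^{\Z^2}$ is a \emph{local denoiser} if there are an integer $s\ge1$ and numbers $L\ge0$, $\theta\in[0,1]$ such that the following hold for all $x,x'$ and all pixels $p$.
\begin{itemize}
\item[(D1)] \textbf{Equivariance:} $f$ commutes with shifts by $s\Z^2$.
\item[(D2)] \textbf{Locality:} $|f(x)_p-f(x')_p|\le L\max_{\norm{p'-p}\le s}|x_{p'}-x'_{p'}|$.
\item[(D3)] \textbf{Boundedness:} $|r(x)_p-\theta x_p|\le L$.
\end{itemize}
It acts on $N\times N$ images, with $s$ dividing $N$, by periodic extension. It is a \emph{ReLU denoiser} if each $f(\cdot)_p$ is piecewise affine, with finitely many polyhedral pieces and rational data.
\end{definition}

\noindent The case $\theta=1$ is that of a bounded output, and $\theta=0$ that of a bounded residual. Any convolutional network with Lipschitz activations, strided or not, is a local denoiser once its output is clipped to the intensity range. By (D2), $r$ is also Lipschitz in $\norm{\cdot}_2$, uniformly in $N$. Equation \eqref{eq:red} always has a solution by Brouwer's theorem, since it is the fixed-point equation of the bounded continuous map
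\begin{equation}\label{eq:brouwer}
x\mapsto(Q+\theta I)^{-1}\big(b+\theta x-r(x)\big).
\end{equation}

\begin{definition}
A local denoiser is \emph{pseudo-contractive} if $\ip{r(x)-r(x'),x-x'}\ge0$ for all images of every size. It is \emph{conservative} if at every size $r=\nabla\rho$ for some function $\rho$. It has \emph{type I} if it is pseudo-contractive, \emph{type II} if it is conservative but not pseudo-contractive, and \emph{type III} otherwise.
\end{definition}

\noindent Nonexpansive denoisers have type I. For a conservative denoiser we normalize $\rho(0)=0$, and $F$ is the gradient of the objective $E(x)=\frac12x^TQx-b^Tx+\rho(x)$.

\subsection{Probes}

A \emph{probe} consists of a background $a\in\R^{\Z^2}$ and one or two nonzero patterns $v_i$ with finite, disjoint supports. Its \emph{response} is the map
\[
\Phi(z)_i=\Big\langle v_i,\ r\Big(a+\sum_jz_jv_j\Big)\Big\rangle .
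\]
The response depends only on the pixels within distance $s$ of the supports, which we call the \emph{footprint}. Hence probes can be shifted by multiples of $s$ and pasted into one image, and they do not interact if their footprints are disjoint.

\begin{lemma}\label{lem:witness}
Let $f$ be a local denoiser.
\begin{itemize}
\item[(a)] If $f$ is not pseudo-contractive, some probe with one pattern has a response $\varphi$ with $\varphi(1)<\varphi(0)$.
\item[(b)] If $f$ is not conservative, some probe with two patterns has a response $\Gamma$ that is differentiable at $0$, with a Jacobian $J$ such that $J_{12}>J_{21}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ be a block of $T\times T$ periods, with $T$ large.

(a) Take periodic images $x,x'$ whose inner product $\ip{r(x')-r(x),x'-x}$ over one period is $-c<0$. Let $v$ equal $x'-x$ on $\Omega$ and zero elsewhere. By (D2), $\ip{v,r(x+v)-r(x)}=-cT^2+O(T)<0$.

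(b) At some size, $r$ has a circulation $c\ne0$ around a triangle $x_0,x_1,x_2$. Truncate $x_1-x_0$ and $x_2-x_0$ to $\Omega$. The Lipschitz field $(r_p)_{p\in\Omega}$ on $x_0+\R^\Omega$ has circulation $cT^2+O(T)\neq0$ around the new triangle. A Lipschitz field whose Jacobian is symmetric almost everywhere is a gradient, as mollification shows. So this field has an asymmetric Jacobian at some point $a$ of differentiability. Take $a$ as the background and the indicators of two suitable pixels as the patterns.
\end{proof}

We know nothing about the shape of $\varphi$. However, $c\,\varphi(ct+t_0)$ is also a response, with background $a+t_0v$ and pattern $cv$. Positive combinations of such responses are enough to produce one standard nonlinearity, with control on the whole line.

\begin{lemma}[Soft threshold]\label{lem:soft}
Let $\varphi$ be as in Lemma~\ref{lem:witness}(a) and let $\xi>0$. There is a nonempty finite sum
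\begin{equation}\label{eq:psi}
\psi(t)=t+\beta+\sum_j\omega_j\,c_j\,\varphi(c_jt+t_j),\qquad \omega_j,c_j>0,
\end{equation}
such that $|\psi(t)-\soft(t)|\le\xi$ for $|t|\le3$, and $\sign(t)\psi(t)\ge|t|/3$ for $|t|\ge2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:soft}.
\end{proof}

\section{The Trichotomy}\label{sec:main}

\subsection{Main Results}

We first record the familiar positive side. Periods of blurs are taken to be multiples of $s$.

\begin{proposition}\label{prop:easy}
Fix a local denoiser of type I or II, a blur and a weight. There are $\mu,C>0$ such that the iteration $x_{k+1}=x_k-\mu F(x_k)$, $x_0=0$, meets an $\varepsilon$-solution within $Cn(1+\norm{y}^2)/\varepsilon^2$ steps. For type I the solution is unique and the convergence is linear.
\end{proposition}

\begin{proof}
The map $F$ is Lipschitz and $Q\succeq cI$, uniformly in $n$. For type I, $F$ is strongly monotone, so $\mathrm{Id}-\mu F$ is a Euclidean contraction for small $\mu$. Its fixed point has Euclidean norm at most $\norm{F(0)}_2/c$. For type II, each step lowers $E$ by at least $\frac\mu2\norm{F(x_k)}_2^2$, while (D3) gives $E(x)\ge\frac c2\norm{x}_2^2-(\norm{b}_2+L\sqrt n)\norm{x}_2$. Both bounds follow.
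\end{proof}

Our main theorem shows that every other local denoiser is hard.

\begin{theorem}[Type III]\label{th:ppad}
For every local denoiser of type III there are a rational blur $H$ and rational constants $\tau,\varepsilon,C>0$ such that the following problem is PPAD-hard: given a rational image $y$ with $\norm{y}\le C$, find an $\varepsilon$-solution of \eqref{eq:red}.
\end{theorem}

\noindent Since $\varepsilon$ is a constant, the hardness is robust. After replacing $\varepsilon$ by $\varepsilon/3$, it survives a perturbation of $f$ by $\varepsilon/3$ and of $y$ by $\varepsilon/(3\tau)$ in every pixel. In particular, $y$ may be quantized to a fixed number of gray levels.

\begin{corollary}\label{cor:iff}
Assume that PPAD is not solvable in polynomial time. Let $f$ be a local denoiser that can be evaluated to any requested number of bits in polynomial time. Then $\varepsilon$-solutions can be computed in polynomial time, for every fixed rational blur, weight, accuracy and bound on $\norm{y}$, if and only if $f$ is pseudo-contractive or conservative.
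\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:ppad} and Proposition~\ref{prop:easy}. Finite precision is harmless in the latter: until an $\varepsilon/2$-solution is met, each step lowers the distance to the solution (type I) or the objective (type II) by a constant.
\end{proof}

Types I and II differ with respect to global optimality.

\begin{theorem}[Type II]\label{th:np}
For every local denoiser of type II there are $\varepsilon,C>0$ such that the following problem is NP-hard: given rational $(Q,b)$, find $x$ with $\norm{x-x^*}\le\varepsilon$ for some global minimizer $x^*$ of $E$. This holds even if $C^{-1}I\preceq Q\preceq CI$ and $Q$ has at most $C$ nonzero entries per row.
\end{theorem}

For ReLU denoisers the classification is exact. Let $\mathrm{RED}(f)$ be the problem of finding an $\varepsilon$-solution of \eqref{eq:red}, given rational $Q\succ0$, $b$ and $\varepsilon>0$ in binary.

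\begin{theorem}[ReLU denoisers]\label{th:relu}
Let $f$ be a ReLU denoiser. Then $\mathrm{RED}(f)$ is solvable in polynomial time if $f$ has type I, is CLS-complete if $f$ has type II, and is PPAD-complete if $f$ has type III.
\end{theorem}

\noindent We prove Theorem~\ref{th:ppad} in the rest of this section. Theorems~\ref{th:np} and~\ref{th:relu} use the same tools and are proved in Appendices~\ref{app:np} and~\ref{app:relu}.

\subsection{Simulating a Network}

The data term has two roles. It holds the image near an affine family $a+Bz$ made of probes, and it couples the coordinates of $z$. The coupling it can supply is symmetric and positive definite. Everything else must come from the denoiser.

A \emph{design} consists of an image $a\in\R^n$, an $n\times d$ matrix $B$ whose columns are nonzero and have disjoint supports, a number $\kappa>0$, a symmetric matrix $S\succ0$ and a vector $h\in\R^d$. Put
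\begin{equation}\label{eq:G}
D=(B^TB)^{-1}B^T,\qquad P=BD,\qquad G(z)=\kappa^{-1}B^Tr(a+Bz)+Sz+h .
\end{equation}
The design is \emph{$C_1$-regular} if $\norm a,\norm B,\norm{B^T},\norm D,\kappa,\kappa^{-1}\le C_1$. Every image decomposes as $x=a+Bz+w$, where $z=D(x-a)$ and $w=(I-P)(x-a)$. For $K>0$ we define the data
\begin{equation}\label{eq:data}
Q=\kappa D^TSD+K(I+A)^2(I-P),\qquad b=Qa-\kappa D^Th .
\end{equation}
Here $A$ is a symmetric matrix with
\begin{equation}\label{eq:A}
A\succeq0,\qquad AB=0,\qquad \norm{(I+A)^{-2}}\le3 .
\end{equation}
Then $Q$ is symmetric positive definite. We take $A=0$, except when building the blur.

\begin{lemma}[Confinement]\label{lem:confine}
There is $C_2$, depending only on $f$ and $C_1$, with the following property. For a $C_1$-regular design, $K\ge C_2$ and $\varepsilon\le1$, every $x$ with $\norm{F(x)}\le\varepsilon(1+\norm x)$ satisfies
\[
\norm w\le C_2K^{-1}(1+\norm z),\qquad \norm{G(z)}\le C_2(\varepsilon+K^{-1})(1+\norm z).
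\]
\end{lemma}

\begin{proof}
We have $F(x)=\kappa D^T(Sz+h)+K(I+A)^2w+r(x)$. Applying $I-P$ and $B^T$ gives
\[
K(I+A)^2w=(I-P)\big(F(x)-r(x)\big),\qquad \kappa G(z)=B^T\big(F(x)-r(x)+r(x-w)\big).
\]
Both $\norm{F(x)}$ and $\norm{r(x)}$ are $O(1+\norm z+\norm w)$. The first identity and \eqref{eq:A} yield $K\norm w=O(1+\norm z+\norm w)$, which is the first claim for large $K$. The second identity and (D2) then yield the second claim.
\end{proof}

A \emph{lattice family} is a sequence of matrices $W_M$, $M\ge3$, with a fixed number of nodes in each cell of the $M\times M$ torus. An entry vanishes unless the two cells coincide or share an edge. It depends only on their offset and on the labels of the nodes within the cells, and not on $M$.

\begin{lemma}[Synthesis]\label{lem:synth}
Let $f$ have type II or III and let $\Delta\ge1$. There is $\eta_0>0$ such that for every rational $\eta\in(0,\eta_0]$ and every $\xi>0$ the following holds with some $C_1$. From a $\Delta$-bounded network, with $W$ symmetric if $f$ has type II, one can compute in polynomial time a rational $C_1$-regular design with $h=\eta q$ such that
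\begin{align}
\norm{G(z)-\soft(z)-\eta(Wz+q)}&\le\xi &&\text{if }\norm z\le3,\label{eq:G1}\\
\norm{G(z)}&\ge\norm z/4&&\text{if }\norm z\ge2.\label{eq:G2}
\end{align}
Moreover $n\le C_1d$, $\frac12I\preceq S\preceq2I$, and each column of $B$ and of $S$ has at most $C_1$ nonzero entries.

For a fixed lattice family, the image can be made of $M\times M$ tiles of a fixed side $N_0$. Then $a,B,S$ are given by periodic rules of finite range that do not depend on $M$ or $q$, and each column of $B$ sums to zero on each tile.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:synth}.
\end{proof}

\begin{theorem}[Simulation]\label{th:sim}
Let $f$ have type II or III, let $\Delta\ge1$ and $\delta\in(0,1)$, and consider $\Delta$-bounded networks, with $W$ symmetric if $f$ has type II.
\begin{itemize}
\item[(a)] There are constants $\eta,\xi,K,\varepsilon$ such that, for the design of Lemma~\ref{lem:synth} and any $A$ satisfying \eqref{eq:A}, the inequality $\norm{F(x)}\le\varepsilon(1+\norm x)$ implies that $z=D(x-a)$ is a $\delta$-equilibrium. The same holds for every larger $K$.
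\item[(b)] For a fixed lattice family there are a rational blur $H$ and a rational weight $\tau$ as follows. From $(M,q)$ one can compute in polynomial time an image $y$, with $\norm y$ bounded by a constant, such that $D(x-a)$ is a $\delta$-equilibrium for every $\varepsilon/2$-solution $x$ of \eqref{eq:red}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose a rational $\eta\le\min(\eta_0,\delta/(4\Delta))$ and $\xi=\eta\delta/2$. Then choose rational $K\ge C_2$ and $\varepsilon\le1$ with $C_2(\varepsilon+K^{-1})\le\xi/3$. Lemma~\ref{lem:confine} gives $\norm{G(z)}\le\xi(1+\norm z)/3$. By \eqref{eq:G2} this forces $\norm z<2$, so $\norm{G(z)}\le\xi$. With $g=Wz+q$, \eqref{eq:G1} gives
\[
\norm{\soft(z)+\eta g}\le\eta\delta .
\]
Since $\norm g\le3\Delta$, we get $\norm{\soft(z)}\le\delta$, that is, $\norm z\le1+\delta$. If $g_i>\delta$, then $\soft(z_i)<0$ and $z_i<-1$. The case $g_i<-\delta$ is symmetric.

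(b) See Appendix~\ref{app:blur}.
\end{proof}

\subsection{A Programmable Lattice}

It remains to find one lattice family in which $q$ alone can encode any circuit. We use threshold gates, as in~\cite{peng,pure}, together with relays that $q$ can switch off.

\begin{proposition}\label{prop:lattice}
There is a lattice family such that finding a $\frac1{100}$-equilibrium of a $40$-bounded network $(W_M,q)$, given $M$ and $q$, is PPAD-hard.
\end{proposition}

\begin{proof}
Each cell has four \emph{logic nodes}. For each logic node $v$, each logic node $u$ in the same or an adjacent cell, and each sign, the cell of $v$ also has a \emph{relay} $e=(u,v,\pm)$. Thus $40$ relays enter $v$. Define $g=Wz+q$ by
\[
g_e=t_e\mp z_u,\qquad g_v=t_v-\sum_{e\text{ enters }v}(z_e+1),
\]
with thresholds $t_e\in\{0,\pm\frac12,2\}$ and $t_v\in\{1,3\}$. The thresholds affect only $q$, and the network is $40$-bounded. Unless stated otherwise, $t_e=2$ and $t_v=1$.

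Let $z$ be a $\frac1{100}$-equilibrium. A relay with $t_e=2$ has $z_e+1\in[-0.01,0]$, so all such relays together add a number in $[-0.4,0]$ to the sum in $g_v$. Read a logic node as $1$ if $z_v\ge\frac34$, as $0$ if $z_v\le-\frac34$, and as $\bot$ otherwise. The following gates are direct consequences of \eqref{eq:equil}.
\begin{itemize}
\item \emph{Copy.} Give $(u,v,+)$ a threshold $t\in\{0,\pm\frac12\}$. Then $z_u\ge t+\frac14$ implies $z_v\ge1$, and $z_u\le t-\frac14$ implies $z_v\le-1$. In particular, $v$ copies the readings $0$ and $1$.
\item \emph{PURIFY.} Make two copies of $u$, with $t=-\frac12$ and $t=\frac12$. If $z_u\ge0$ the first reads $1$, and if $z_u\le0$ the second reads $0$.
\item \emph{NOR.} Give $(u,v,-)$ and $(u',v,-)$ the threshold $0$, and set $t_v=3$. The sum in $g_v$ is at least $3.6$ if both inputs read $0$, and at most $2.01$ if either reads $1$.
\end{itemize}

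Given an instance of (F1) with $m$ gates, let $M=\max(m,3)$. Place gate $i$ in cell $(i,i)$, with its outputs among logic nodes $1,2$ and its inputs among nodes $3,4$. Copy its outputs along row $i$, away from the diagonal, using nodes $1,2$. If the $k$th input of gate $j$ is an output of gate $i$, copy it within cell $(i,j)$ to node $2+k$, and then along column $j$ to cell $(j,j)$, using the nodes numbered $2+k$. No logic node is the output of two gates. Assign to each variable the reading of its output node on the diagonal. Chains of copies preserve $0$ and $1$, and a PURIFY gate has an output in $\{0,1\}$ for any input, so all gates are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ppad}]
Apply Theorem~\ref{th:sim}(b) to the family of Proposition~\ref{prop:lattice}, with $\Delta=40$ and $\delta=\frac1{100}$.
\end{proof}

\section{Examples}\label{sec:examples}

To certify type III, it suffices to let finitely many pixels vary and to exhibit an asymmetric Jacobian $J$ of $f$, and a Jacobian with $v^TJv>\norm v_2^2$ for some $v$. Below, $[t]$ denotes clipping to the intensity range $[0,1]$.

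\subsection{Median Filter and Non-Local Means}

The median filter is used in the experiments of~\cite{red}, and non-local means (NLM) in those of~\cite{redpro}. NLM averages over a square window of radius $R$, with weights proportional to $\exp(-\norm{\pi_p-\pi_{p'}}_2^2/\gamma^2)$. Here $\pi_p$ is the square patch of radius $R'<R$ at $p$, and $\gamma$ is the bandwidth. Applied to $[x]$, both are local denoisers with $\theta=1$.

\begin{proposition}
The clipped $3\times3$ median filter has type III. So does clipped NLM, for all sufficiently small $\gamma$.
\end{proposition}

\begin{proof}
For the median, let the image be $0$ to the left of a column and $1$ to its right. Let five consecutive entries of the column be $0.9,0.1,0.5,0.9,0.1$. When the three middle entries vary slightly, all three of their outputs equal the central entry. This Jacobian is asymmetric, and $v=(1,2,1)$ gives $v^TJv=8>6$.

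For NLM, take a large constant image of value $c$ and raise pixel $0$ by $t$, where $c,t\in[0,\frac12]$. The residual does not depend on $c$. Put $\omega=e^{-t^2/\gamma^2}$, and let $k$ and $k'$ count the pixels with $R'<\norm p\le R$ and with $0<\norm p\le R'$. Then
\[
r_0=t\,\frac{k\omega+k'\omega^2}{1+k\omega+k'\omega^2}.
\]
For small $\gamma$, this is of order $\gamma$ at $t=\gamma$ and exponentially small at $t=\frac12$, so $r$ is not monotone. Each of the $k$ outer pixels gives weight one to itself and to a neighbor, so $r_p\ge-t\omega/2$ there. The $k'$ inner pixels have $r_p\ge-t\omega^2$, and all remaining residuals vanish. Hence $\sum_pr_p\ge t(k\omega/2-O(\omega^2))>0$ at $t=\frac12$. If $r$ were a gradient, then $\partial_t\sum_pr_p=\partial_cr_0=0$, and the sum would keep its value $0$ from $t=0$.
\end{proof}

\subsection{Demicontractive Denoisers}

Recall that $f$ is demicontractive if, for some $k\in[0,1)$, $\norm{f(x)-z}_2^2\le\norm{x-z}_2^2+k\norm{r(x)}_2^2$ for all $x$ and all $z$ in its nonempty fixed-point set $\Fix(f)$.

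\begin{proposition}
Some ReLU denoiser of type III is demicontractive with $k=0$ and $\Fix(f)=[0,1]^n$ at every size.
\end{proposition}

\begin{proof}
With $e=(1,0)$, let $f(x)_p=[x_p]+\frac12\min\{[x_p-1],[8(x_{p+e}-1)]\}$. The value $f(x)_p$ lies between $x_p$ and $[x_p]$, and it equals $x_p$ exactly when $x_p\in[0,1]$. This proves the demicontractivity. At $(x_p,x_{p+e},x_{p+2e})=(\frac32,\frac{33}{32},0)$, the Jacobian on the first two pixels is $\left(\begin{smallmatrix}0&4\\0&0\end{smallmatrix}\right)$, and $v=(1,1)$ gives $4>2$.
\end{proof}

\noindent For this denoiser, RED-PRO is a least-squares problem on a cube, while the RED equation is PPAD-complete. By \eqref{eq:bridge}, the PnP equation is PPAD-hard too. Section 4.1.1 of the arXiv version of~\cite{redpro} treats the PnP map as quasi-nonexpansive even when its two factors have no common fixed point. Averaging a quasi-nonexpansive map would solve our instances in polynomially many steps, so that step cannot hold in general unless PPAD is easy. The convexity of the RED-PRO problem itself is not affected.

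\subsection{Shift-Invariant Blurs}\label{sec:shift}

The blur in Theorem~\ref{th:ppad} must be allowed to vary in space. Let $T$ be a shift by one pixel, and put $U=(I-T)^5/8$, $V=(I+T^{-1})^5/8$ and $f(x)=U\clip(Vx)$. For large odd $N$ the matrix $V$ is invertible, so there is an image for which $Vx$ is $0$ at one pixel and $2$ elsewhere. The Jacobian there is $uv^T$, where the nonzero entries are $u_j=(-1)^j\binom5j/8$ and $v_j=\binom5j/8$. Since $u\perp v$ and $\norm u_2^2=\norm v_2^2=\frac{252}{64}>2$, the vector $u+v$ shows that $f$ has type III. Yet for shift-invariant $Q$, equation \eqref{eq:red} reduces to
\[
\zeta=(I+Q)^{-1}\big(Vb+VU\clip(\zeta)\big),\qquad x=(I+Q)^{-1}\big(b+U\clip(\zeta)\big).
\]
The first map is a contraction, because $\norm{VU}_2\le\max_\omega|2\sin\omega|^5/64=\frac12$.

\section{Conclusion}\label{sec:conclusion}

Monotonicity of the residual and existence of a potential entered the theory of PnP and RED as sufficient conditions. We have shown that, for local denoisers and unless PPAD is easy, one of them is necessary for any algorithm to be efficient on all periodic space-variant blurs. A guarantee for any other local denoiser has to restrict the forward operator, the weight or the data, or change the notion of a solution, as RED-PRO does.

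Several questions remain. The period of our blur and the accuracy $\varepsilon$ are not explicit, and the results say nothing about typical images. Section~\ref{sec:shift} shows that shift-invariant deblurring has a different classification, which we do not know. Finally, we proved CLS-completeness only for ReLU denoisers, and it is natural to ask whether it extends to smooth denoisers of type II.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:soft}}\label{app:soft}

By (D3), $\varphi(t)=\vartheta t-u(t)$, where $\vartheta=\theta\norm v_2^2\ge0$ and $u$ is bounded and Lipschitz, with $u(1)>u(0)$. Let $X$ be the space of continuous functions with $g(t)=o(|t|)$ at infinity, normed by $\sup_t|g(t)|/(1+|t|)$.

\medskip\noindent\emph{Step 1: $\clip$ lies in the closed convex cone in $X$ generated by $\pm1$ and the functions $u(ct+b)$, $c>0$, $b\in\R$.} We use duality as in Cybenko's approximation theorem~\cite{cybenko}, here with constrained signs and on the whole line. If the claim fails, the Hahn--Banach and Riesz theorems give a signed measure $\nu$ with $\int(1+|t|)\,d|\nu|<\infty$ that is nonnegative on the cone and negative on $\clip$. In particular $\nu(\R)=0$. Hence $k(t)=\nu((t,\infty))$ is integrable, and $\int g\,d\nu=\int g'k$ for every Lipschitz $g$. Thus
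\begin{equation}\label{eq:dual}
\int u'(ct+b)k(t)\,dt\ge0\quad(c>0,\ b\in\R),\qquad \int_{-1}^1k<0 .
\end{equation}

Suppose first that $u$ is nondecreasing. Then $u'$ is integrable and has positive mass. As $c\to\infty$, the nonnegative functions $t_0\mapsto\int c\,u'(c(t-t_0))k(t)\,dt$ converge in $L^1$ to a positive multiple of $k$. So $k\ge0$, contradicting \eqref{eq:dual}.

Otherwise $u'$ takes both signs. At a point $b$ of differentiability, let $c\downarrow0$ in $\int c^{-1}(u(ct+b)-u(b))\,d\nu\ge0$. Dominated convergence gives $u'(b)\int t\,d\nu\ge0$, and therefore $\int k=\int t\,d\nu=0$. Fix $c>0$ and let $U(b)=\int u(ct+b)k(t)\,dt$. This function is bounded, and it is nondecreasing by \eqref{eq:dual}. Since $\int k=0$,
\[
\Big|\frac1T\int_0^TU(b)\,db\Big|\le2\sup|u|\int|k(t)|\min\Big(1,\frac{c|t|}{|T|}\Big)dt\longrightarrow0\qquad(T\to\pm\infty).
\]
So $U$ tends to zero at both ends, and $U\equiv0$. In other words, the convolution of $u$ with $k(-\cdot/c)$ vanishes for every $c>0$. The support of the distribution $\hat u$ then lies in the set of common zeros of the Fourier transforms of these integrable functions~\cite[Theorem 9.3]{rudin}. As $k$ is real and nonzero, they have no common zero other than $0$. Hence $u$ is a polynomial. Being bounded, it is constant, which contradicts $u(1)>u(0)$.

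\medskip\noindent\emph{Step 2.} Choose a finite sum $g(t)=\beta'+\sum_j\omega_jc_j\,u(c_jt+t_j)$, with $\omega_j,c_j>0$, such that
\[
|g(t)-\clip(t)|\le\min(\xi/8,1/9)\,(1+|t|).
\]
The sum is nonempty because $g(1)\ne g(-1)$. Up to a constant, $\sum_j\omega_jc_j\varphi(c_jt+t_j)$ equals $Ct-g(t)$, where $C=\vartheta\sum_j\omega_jc_j^2\ge0$.

To cancel $Ct$, let $m=\operatorname{ess\,inf}\varphi'<0$ and write
\[
c_0^{-1}\big(\varphi(c_0t+t_0)-\varphi(t_0)\big)=mt+R(t).
\]
The function $R$ is nondecreasing and $R(0)=0$. Take for $t_0$ a point of differentiability with $\varphi'(t_0)$ close to $m$, and then take $c_0>0$ small. This makes $C|R(t)|/|m|\le\xi/2$ on $[-3,3]$. The function
\[
\psi(t)=t+\big(Ct-g(t)\big)+\frac C{|m|}\big(mt+R(t)\big)=t-g(t)+\frac C{|m|}R(t)
\]
has the form \eqref{eq:psi} and is within $\xi$ of $\soft$ on $[-3,3]$. For $|t|\ge2$ we have $\sign(t)R(t)\ge0$, so $\sign(t)\psi(t)\ge|t|-1-(1+|t|)/9\ge|t|/3$.\qed

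\subsection{Proof of Lemma~\ref{lem:synth}}\label{app:synth}

\emph{Step 1: the antisymmetric part.} If $f$ has type II, put $\Lambda=0$, $W_0=0$ and $C_0=0$. Otherwise take $\Gamma,J$ from Lemma~\ref{lem:witness}(b), and let $c>0$. For each ordered pair $(i,j)$ with $W_{ij}>W_{ji}$, place the vector
\[
\frac{W_{ij}-W_{ji}}{J_{12}-J_{21}}\cdot\frac{\Gamma(cz_i,cz_j)-\Gamma(0)}{c}
\]
in coordinates $(i,j)$, and let $\Lambda(z)$ be the sum of these vectors. Up to a constant, each term is a positive multiple of the response $c\,\Gamma(c\,\cdot)$. A node lies in at most $2\Delta$ pairs, so $\norm{\Lambda(z)}\le C_0\norm z$, with $C_0$ depending only on $f$ and $\Delta$. As $c\to0$, $\Lambda(z)$ tends to a linear map $W_0z$, uniformly over $\norm z\le3$ and over the networks. By construction, $\norm{W_0}\le C_0$ and $W_0-W_0^T=W-W^T$.

Set $\eta_0=1/(48(C_0+\Delta))$ and $S=I+\eta(W-W_0)$. Then $S$ is symmetric and $\norm{S-I}_2\le\norm{S-I}\le\frac1{48}$. Fix $c$ so that $\norm{\Lambda(z)-W_0z}\le\xi/3$ for $\norm z\le3$.

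\medskip\noindent\emph{Step 2: an ideal map.} Take $\psi$ from Lemma~\ref{lem:soft}, with accuracy $\xi/3$. Write $\Phi^o(z)=\frac12(\Phi(z)-\Phi(-z))$ for the odd part of a map. The bounds on $\psi$ and $\Lambda$ also hold for $\psi^o$ and $\Lambda^o$. Define
\[
G_0(z)=\psi^o(z)+\eta\Lambda^o(z)+\eta(W-W_0)z+\eta q .
\]
It satisfies \eqref{eq:G1} with $2\xi/3$ in place of $\xi$. If $|z_i|=\norm z\ge2$, then
\[
\sign(z_i)\,G_0(z)_i\ge\tfrac13\norm z-2\eta(C_0+\Delta)\norm z\ge\tfrac7{24}\norm z .
\]
Moreover, $G_0(z)=Sz+\eta q+\sum_l\omega_l\Phi_l^o$, where $\omega_l>0$ and each $\Phi_l$ is a response acting on one or two coordinates. Each node occurs in at least one term and in a bounded number of terms. The probes, their weights and the entries of $S$ come from finite lists that do not depend on the network.

\medskip\noindent\emph{Step 3: realization.} The margins in Step 2 allow an error $\epsilon(1+\norm z)$ for a small constant $\epsilon>0$. Since $r$ is Lipschitz, we may therefore replace the entries of the listed probes, within their footprints and supports, and those of $S$ by nearby rationals.

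Negating the patterns of a probe gives its \emph{mirror}, whose response is $-\Phi(-z)$. For a large integer $\kappa$, paste $\lfloor\kappa\omega_l/2\rfloor$ copies of the $l$th probe, and as many copies of its mirror, with disjoint footprints. Let $a$ consist of the pasted backgrounds, with zeros elsewhere. Let column $i$ of $B$ be the sum of all pasted patterns that belong to $z_i$. Then
\[
\kappa^{-1}B^Tr(a+Bz)=\sum_l\frac{2\lfloor\kappa\omega_l/2\rfloor}{\kappa}\,\Phi_l^o ,
\]
which differs from $\sum_l\omega_l\Phi_l^o$ by $O(\norm z/\kappa)$. A large constant $\kappa$ thus gives \eqref{eq:G1} and \eqref{eq:G2}.

Place the probes of node $i$ and of the pairs $(i,j)$, with their mirrors, in one square tile whose fixed side is divisible by $s$. Arrange the tiles in a square, adding empty tiles if needed. The bounds on $n$, the regularity and the sparsity follow from the finiteness of the lists. For a lattice family, use one tile per cell and the same arrangement in all tiles. Each pattern then shares a tile with its negative, so the columns of $B$ sum to zero on every tile. The finite lists are built into the reduction, which never evaluates $f$ and runs in polynomial time.\qed

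\subsection{Proof of Theorem~\ref{th:sim}(b)}\label{app:blur}

All constants below are independent of $M$ and $q$. Let $Q_0$ be the matrix \eqref{eq:data} with $A=0$. Increase $K$ so that $0\preceq I-Q_0/K\preceq\beta I$ for some $\beta<1$. Truncate the series of the square root:
\[
H_0=\sum_{j=0}^{j_0}\binom{1/2}{j}(Q_0/K-I)^j .
\]
Then $\sqrt{1-\beta}\,I\preceq H_0\preceq I$. The matrix $KH_0^2-Q_0$ has spectral norm $O(\beta^{j_0})$. It has $O(j_0^2)$ nonzero entries per row, since $Q_0$ has finite radius. By the Cauchy--Schwarz inequality, we can fix $j_0$ such that
\begin{equation}\label{eq:sqrt}
\norm{KH_0^2-Q_0}\,(1+\norm a)\le\varepsilon/2 .
\end{equation}

The entries of $H_0$ lie in $[-1,1]$, and we now make them nonnegative. Let $\Pi$ replace each pixel by the mean of its tile. Since $\Pi B=0$, we have $Q_0\Pi=K\Pi$ and $H_0\Pi=\Pi H_0=\Pi$. Let $\Sigma$ be the sum of the shifts of $\Pi$ by whole tiles, over a centered square of $k$ offsets. Take this square large enough that $N_0^2\Sigma$ has entries at least $1$ wherever $H_0$ is nonzero. Put
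\[
A=N_0^2(\Sigma+k\Pi).
\]
Then $A$ is symmetric, $A=A\Pi=\Pi A$ and $AB=0$. Both $\norm\Sigma$ and $\norm\Sigma_2$ are at most $k$. It follows that $A\succeq0$, and that $\norm{(I+A)u}\ge\norm u$ for $u$ in the range of $\Pi$. Hence $(I+A)^{-2}=(I-\Pi)+(I+A)^{-2}\Pi$ has norm at most $3$, and \eqref{eq:A} holds.

The matrix $H_0+A$ is symmetric, entrywise nonnegative and uniformly positive definite. Constant images lie in the range of $\Pi$, so all its row sums equal $\gamma=1+2kN_0^2$. It is built from fixed rational periodic kernels of finite radius. Therefore $H=(H_0+A)/\gamma$ is a rational blur. Define
\[
\tau=K\gamma^2,\qquad y=Ha-\frac\kappa\tau H^{-1}D^Th .
\]
The image $y$ is computable in polynomial time. It is uniformly bounded: in $H^{-1}=\sum_j(I-H)^j$, the $j$th term has an exponentially small spectral norm and $O(j^2+1)$ nonzero entries per row.

Let $Q,b,F$ be given by \eqref{eq:data} with this $A$. Then $Q=Q_0+K(2A+A^2)$, while $\tau H^2=KH_0^2+K(2A+A^2)$. Consequently,
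\[
\tau H^T(Hx-y)+r(x)=F(x)+(KH_0^2-Q_0)(x-a).
\]
By \eqref{eq:sqrt}, an $\varepsilon/2$-solution of the deblurring problem satisfies $\norm{F(x)}\le\varepsilon(1+\norm x)$, and part (a) applies.\qed

\subsection{Proof of Theorem~\ref{th:np}}\label{app:np}

Let $W$ be the adjacency matrix of a cubic graph on $d$ vertices, and let $q=0$. Apply Theorem~\ref{th:sim}(a) with $A=0$, $\Delta=3$ and $\delta=\min(\delta_0,1)/8$, and recall that $\xi=\eta\delta/2$. By Lemma~\ref{lem:synth}, $Q$ has the required sparsity and spectrum. The function $e(z)=(E(a+Bz)-E(a))/\kappa$ has gradient $G$. Integrating \eqref{eq:G1} along a segment gives
\begin{equation}\label{eq:energy}
\Big|e(z)-\tfrac12\norm{\soft(z)}_2^2-\tfrac\eta2z^TWz\Big|\le2\xi d\qquad(\norm z\le2).
\end{equation}

Let $x^*=a+Bz^*+w^*$ be a global minimizer. Since $F(x^*)=0$, we have $\norm{z^*}\le1+\delta$ and $\norm{w^*}=O(1/K)$. Hence
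\[
E(x^*)-E(a+Bz^*)=\tfrac K2\norm{w^*}_2^2+\rho(x^*)-\rho(x^*-w^*)\ge-O(n/K).
\]
As $n\le C_1d$, the right side is at least $-\kappa\xi d$ for a large constant $K$. Compare $x^*$ with $a+B\zeta$, where $\zeta\in\{\pm1\}^d$ is a maximum cut. By \eqref{eq:energy},
\[
z^{*T}Wz^*\le\zeta^TW\zeta+10\xi d/\eta=\zeta^TW\zeta+5\delta d .
\]

Suppose that $\norm{x-x^*}\le\delta/C_1$. Then $z'=\clip(D(x-a))$ satisfies $\norm{z'-z^*}\le2\delta$, and so $z'^TWz'\le z^{*T}Wz^*+18\delta d$. The quadratic form is affine in each coordinate, so we can round $z'$ to a sign vector $\zeta'$ without increasing it. The cut of $\zeta'$ has size $(3d-\zeta'^TW\zeta')/4$, which is within $6\delta d$ of the maximum. The maximum is at least $3d/4$, so the ratio is at least $1-8\delta\ge1-\delta_0$. Now apply (F3).\qed

\subsection{Proof of Theorem~\ref{th:relu}}\label{app:relu}

The map $F$ can be evaluated exactly in polynomial time. Let $m_0>0$ be a lower bound on the eigenvalues of $Q$, and let $L_0$ be a Euclidean Lipschitz constant of $F$, both of polynomial bit length.

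\medskip\noindent\emph{Type I.} The solution $x^*$ satisfies $\norm{x^*}_2\le\norm{F(0)}_2/m_0$. If $x$ is not an $\varepsilon$-solution, then
\[
\ip{F(x),x-x^*}\ge m_0\norm{x-x^*}_2^2\ge m_0L_0^{-2}\varepsilon\norm{F(x)}_2 .
\]
So the half-space $\{u:\ip{F(x),u-x}\le0\}$ contains the ball of radius $m_0L_0^{-2}\varepsilon$ around $x^*$. The central-cut ellipsoid method~\cite[Chapter 3]{gls} with these cuts must therefore meet an $\varepsilon$-solution in polynomial time.

\medskip\noindent\emph{Membership.} The map \eqref{eq:brouwer} is computable in polynomial time; note that $\theta$ is rational, being a slope of $r$. Its Lipschitz constant and a cube containing its range have polynomial bit length. For such maps, finding a point that is moved by at most a given amount is in PPAD~\cite{etessami}. This places $\mathrm{RED}(f)$ in PPAD.

If $f$ is conservative, then $\rho(x)=\int_0^1\ip{r(tx),x}\,dt$ is exactly computable in polynomial time, since each pixel contributes a bounded number of affine pieces. Consider the grid $(\varepsilon/L_0)\Z^n$, with steps along the axes. Its points with $E(x)\le E(0)$ have polynomial bit length, by the lower bound on $E$ in the proof of Proposition~\ref{prop:easy}. A local minimum of $E$ among them is a local minimum on the whole grid, so it satisfies $\norm{F(x)}\le\varepsilon/2$. Hence $\mathrm{RED}(f)$ lies in PLS, and thus in CLS.

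\medskip\noindent\emph{Hardness.} For type III, use Theorem~\ref{th:ppad}. For type II we reduce from (F2). Let $W$ be symmetric, and scale the network so that $\norm W,\norm q\le1$. We first show how to find a $\delta$-equilibrium for any $\delta\in(0,1)$ given in binary.

By continuity, the probe of Lemma~\ref{lem:witness}(a) can be taken rational. Then $\varphi$ is piecewise affine, and by (D3) its unbounded pieces have nonnegative slope. Its least slope is negative and is attained on a maximal bounded interval. Shift the background and scale the pattern so that this interval is $[-1,1]$, and denote the slope there by $-\kappa$. The function $\psi(t)=t+(\varphi(t)-\varphi(0))/\kappa$ is nondecreasing and vanishes on $[-1,1]$. It has positive slope next to this interval and at infinity. Thus $\sign(t)\psi(t)\ge c_0|\soft(t)|$ for a rational $c_0\in(0,1]$.

Paste one copy of the probe per variable, and put
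\[
\eta=c_0\delta/6,\qquad S=I+\eta W,\qquad h=\eta q-\kappa^{-1}\varphi(0)\mathbf 1 .
\]
The regularity constant of this design depends only on $f$, and $G(z)=\psi(z)+\eta(Wz+q)$ exactly. By Lemma~\ref{lem:confine} there are $K$ and $\varepsilon$, of polynomial bit length, such that every $\varepsilon$-solution satisfies $\norm{G(z)}\le\eta\delta(1+\norm z)/3$. Then $c_0(\norm z-1)\le2\eta(1+\norm z)$, which gives $\norm z\le1+\delta$. Hence $\norm{G(z)}\le\eta\delta$, and \eqref{eq:equil} follows from the sign of $\psi$.

Finally, let $I_\pm=\{i:\mp g_i>\delta\}$ at this equilibrium. Minimize $t\ge0$ over $z'\in[-1,1]^d$, with $g'=Wz'+q$, subject to $z'_i=\pm1$ and $\pm g'_i\le t$ on $I_\pm$, and $|g'_i|\le t$ elsewhere. The point $\clip(z)$ is feasible with $t=2\delta$. The optimal value of this linear program has bit length polynomial in that of $(W,q)$. It is therefore zero when $\delta$ is exponentially small, and an optimal $z'$ is an exact KKT point.\qed

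\end{document}
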